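\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\step}{step}
\DeclareMathOperator*{\argmin}{argmin}

\title{Function Values versus Constraint Calls in\\ Zeroth-Order Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A zeroth-order method for linearly constrained nonconvex composite problems spends two resources: function values and constraint calls, by which we mean products with the constraint matrix, projections onto its null space, or exact proximal steps. The algorithm of Kazemi and Wang makes few constraint calls, but its batch size grows with the dimension $N$ and with the square of the gradient bound $K$, even without noise. We determine how far this cost can be reduced. Let $d$ be the dimension of the null space, $\sigma^2$ the gradient variance, $T=L\Delta/\epsilon^2$ the usual iteration count, and $\kappa=\min\{\sqrt{N/d},K/\epsilon\}$. Suppose that $T$ is large, $K^2\ge L\Delta$, and $d$ exceeds $T$ by a logarithmic factor. With between $33T$ and $cd$ constraint calls, where $c$ is a small constant, the optimal number of two-point queries for finding an $\epsilon$-stationary point is
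\[
\Theta\big(dT(1+\sigma^2/\epsilon^2)+dT\kappa+d\kappa^2\big).
\]
With $2d$ or more constraint calls, the last two terms disappear. The lower bounds hold for all randomized algorithms, and the bounds match up to absolute constants.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in X}\ \Phi(x):=f(x)+h(x),\qquad\text{s.t. }Ax=b,
\end{equation}
where $f:\R^N\to\R$ is $L$-smooth and may be nonconvex, $h$ is proper, closed and convex, and $X$ is closed and convex. Only values of $f$, possibly noisy, are available. We write $\Delta$ for a bound on the initial gap, $T=L\Delta/\epsilon^2$, and $d=\dim\ker A\ge1$.

Kazemi and Wang \cite{kw} proposed the proximal zeroth-order primal-dual algorithm (PZO-PDA) for \eqref{prob}. Their stated bound calls for $O(\epsilon^{-2})$ iterations, each with a batch of order $N(K^2+\sigma^2)/\epsilon^2$. Here $K$ bounds $\norm{\nabla f}$ and $\sigma^2$ bounds the variance of the sample gradients.

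Both $N$ and $K$ look removable. The feasible set has dimension at most $d$, and the part of $\nabla f$ normal to $\ker A$ has no effect on stationarity. Indeed, a method that has a basis of $\ker A$ can take its finite differences inside that subspace. But the basis costs $d$ projections, which may be far more than the number of iterations. We ask what can be saved without computing it.

\subsection{Related Work}
Random finite differences were analyzed in \cite{ns}, and their mini-batch proximal version in \cite{glz}. The batch size in \cite{glz} also contains $N(K^2+\sigma^2)$. With exact values, coordinate differences remove $K$ and use $O(NT)$ evaluations and $O(T)$ proximal steps. Control variates for sketched gradients in composite problems appear in \cite{sega}. The random-subspace method of \cite{zz} is aimed at problems with few constraints, whereas our gains arise when there are many. Our algorithm uses the recursive estimator of \cite{sarah,spider} and the capped step of \cite{spider}. As in \cite{ji}, it mixes coordinate differences with random ones.

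For lower bounds, Duchi et al.\ \cite{duchi} established the dimension factor of two-point feedback in convex problems. The closest work to ours is that of Xia and Yuan \cite{xy}. For unconstrained smooth problems in $\R^d$, with $d$ above $T$ by a logarithmic factor, they prove $\Omega(dT)$ for exact values and $\Omega(d\epsilon^{-4})$ for stochastic values. See also \cite{ptj}. Applied inside $\ker A$, these bounds do not grow with $N/d$. First-order lower bounds under consensus constraints are given in \cite{sh}. For deterministic first-order composite optimization, \cite{barrier} shows that the optimal numbers of gradient calls and proximal calls can be attained simultaneously. We show that this fails for function values.

Our hard instance is a gated chain in the sense of \cite{carmon}. As in \cite{xy}, each stage requires the estimation of a fresh direction in a shared block of variables. Hiding a direction inside a cone is a device from \cite{ks}. Conditional rotation invariance is a standard tool for matrix-vector lower bounds \cite{bhsw}. The new ingredients are a slowly varying normal gradient, which masks each direction, and Lemma \ref{hidden}, which limits values and projections jointly.

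\subsection{Contributions and Paper Organization}
Put $\kappa=\min\{\sqrt{N/d},K/\epsilon\}$. Section \ref{algo} defines the oracle model and gives an algorithm that takes $O(T)$ exact proximal steps. Section \ref{conv} shows that, for $T\ge1$ and $K\ge\epsilon$, it needs
\[
O\big(dT(1+\sigma^2/\epsilon^2)+dT\kappa+d\kappa^2\big)
\]
two-point queries, for every $h$ and $X$.

Section \ref{lower} contains the main result. If $T$ is large, $K^2\ge L\Delta$, and $d$ exceeds $T$ by a logarithmic factor, then no randomized algorithm with at most $cd$ constraint calls does better. This holds already for $h=0$, $X=\R^N$, and a matrix whose nonzero singular values all equal one.

In this range, with exact values and $\kappa\le T$, the optimal cost is therefore $T\min\{\sqrt{Nd},\,dK/\epsilon\}$ up to constants. The factor $N$ can be lowered to the geometric mean $\sqrt{Nd}$. When $N$ is very large, the $K^2\epsilon^{-4}$ dependence of PZO-PDA can be lowered to $K\epsilon^{-3}$. Any further improvement takes as many constraint calls, up to a constant, as computing the whole null space.

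\subsection{Notation}
The norm $\norm\cdot$ is Euclidean for vectors and spectral for matrices. The orthogonal projector onto $\ker A$ is $\Pi$, and $\mathcal C=\{x\in X:Ax=b\}$. We set $\omega(y)=\sqrt{1+\norm y^2}$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change from line to line.

We use two standard tail bounds. A $\chi^2_j$ variable lies outside $[j/2,2j]$ with probability at most $2e^{-cj}$. A uniform unit vector $\theta\in\R^m$ satisfies $\Pr(\ip\theta w>\norm w/4)\le e^{-m/32}$ for every fixed $w$.

\section{Algorithm Development}\label{algo}
An algorithm knows $h$, $X$, $b$, a point $x^0\in\mathcal C\cap\operatorname{dom}h$, and the parameters $N,d,L,\Delta,K,\sigma,\epsilon$. It learns about $f$ and $A$ through two kinds of calls.

A \emph{value call} takes any $x,x'\in\R^N$ and returns $\F(x,\xi)$ and $\F(x',\xi)$ for one fresh sample $\xi$. A \emph{constraint call} returns one of $Ax$, $A^T\lambda$, $\Pi x$, or
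\[
\step(x,g):=\argmin_{z\in\mathcal C}\ \ip g{z-x}+h(z)+\frac L2\norm{z-x}^2,
\]
for arguments chosen by the algorithm. The last operation is the primal step of PZO-PDA with a Euclidean proximal term and the linear constraint imposed exactly.

We assume the following for all $x\in\R^N$.
\begin{enumerate}
\item[A1.] $\E\F(x,\xi)=f(x)$, $\E\nabla\F(x,\xi)=\nabla f(x)$, and each $\F(\cdot,\xi)$ is $L$-smooth.
\item[A2.] $\E\norm{\nabla\F(x,\xi)-\nabla f(x)}^2\le\sigma^2$.
\item[A3.] $\norm{\nabla f(x)}\le K$.
\item[A4.] $\Phi(x^0)-\inf_{\mathcal C}\Phi\le\Delta$.
\end{enumerate}
The first three are the assumptions of \cite{kw}, with smoothness required of each sample. The optimality gap is
\[
\G(x):=L\norm{x-\step(x,\nabla f(x))}.
\]
Let $\mathcal Q(P)$ be the least $Q$ for which some randomized algorithm, making at most $P$ constraint calls and $Q$ value calls, returns $\hat x$ with $\E\G(\hat x)\le\epsilon$ on every instance satisfying A1--A4.

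One value call gives the quotient $D(x,v)=[\F(x+\mu v,\xi)-\F(x,\xi)]/\mu$. Let $v_1,v_2,\dots$ be fresh independent uniform vectors on the unit sphere of $\R^N$, and define
\[
\operatorname{Diff}_J(x,x')=\frac NJ\sum_{j=1}^J\big(D(x,v_j)-D(x',v_j)\big)v_j .
\]
Algorithm \ref{alg} uses the parameters
\begin{gather*}
R=\lceil32T\rceil,\qquad \delta=\frac{\epsilon}{4L},\qquad \nu=\lceil1+\sigma/\epsilon\rceil,\qquad \rho=\lceil\kappa/\nu\rceil,\\
J=3000d\nu^2,\qquad J'=\lceil3000d(\nu^2+\kappa^2)\rceil,\qquad \mu=\frac{\epsilon}{36\rho N^2L}.
\end{gather*}

\begin{algorithm}[ht]
\caption{Proximal method with recursive finite differences}\label{alg}
\begin{algorithmic}[1]
\FOR{$r=0$ \textbf{to} $R-1$}
\IF{$\rho\nu$ divides $r$}
\STATE If $\kappa=K/\epsilon$, set $\tilde g=0$. Otherwise set $\tilde g_i=D(x^r,e_i)$ for the $N$ coordinate vectors $e_i$.
\STATE Refresh: $g^r=\tilde g+\frac N{J'}\sum_{j=1}^{J'}\big(D(x^r,v_j)-\ip{\tilde g}{v_j}\big)v_j$.
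\ELSIF{$\nu$ divides $r$}
\STATE $g^r=g^{r-\nu}+\operatorname{Diff}_{\rho J}(x^r,x^{r-\nu})$.
\ELSE
\STATE $g^r=g^{r'}+\operatorname{Diff}_{J}(x^r,x^{r'})$, where $r'=\nu\lfloor r/\nu\rfloor$.
\ENDIF
\STATE $s^r=\step(x^r,g^r)-x^r$ and $x^{r+1}=x^r+\alpha_rs^r$, where $\alpha_r=\delta/\max\{\delta,\norm{s^r}\}$.
\ENDFOR
\STATE Return $\hat x$ drawn uniformly from $x^0,\dots,x^{R-1}$.
\end{algorithmic}
\end{algorithm}

The directions $v_j$ are never projected, and $g^r$ may be far from $\nabla f(x^r)$. This is harmless because $\step(x,g)$ depends on $g$ only through $\Pi g$. By nonexpansiveness of the proximal operator,
\begin{equation}\label{nonexp}
L\norm{\step(x,g)-\step(x,g')}\le\norm{\Pi(g-g')}.
\end{equation}
The projected error is controlled by $d$ rather than $N$.

\begin{lemma}\label{moment}
Let $v$ be uniform on the unit sphere and let $a\in\R^N$. Then $\E[N\ip av v]=a$ and $\E\norm{N\ip av\Pi v}^2\le3d\norm a^2$.
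\end{lemma}
\begin{proof}
We have $\E vv^T=I/N$. The fourth moments of $v$ give $\E[\ip av^2\norm{\Pi v}^2]=(d\norm a^2+2\norm{\Pi a}^2)/(N(N+2))$.
\end{proof}

\section{Convergence Analysis}\label{conv}
In this section A1--A4 hold, $T\ge1$ and $K\ge\epsilon$, so that $\kappa\ge1$. We begin with the estimation error $\mathcal E_r=\norm{\Pi(g^r-\nabla f(x^r))}$.

\begin{lemma}\label{error}
For every $r$, $\E\mathcal E_r\le\epsilon/6$.
\end{lemma}
\begin{proof}
Define $\bar g^r$ like $g^r$, with the same iterates, samples and directions, but with each $D(x,v)$ replaced by $\ip{\nabla\F(x,\xi)}v$. Each replacement changes a quotient by at most $L\mu/2$. The vector $g^r$ consists of one refresh and at most $\rho$ differences. Hence
\[
\norm{g^r-\bar g^r}\le\big(\tfrac32N^{3/2}+\rho N\big)L\mu\le\epsilon/12 .
\]
The errors of the pieces of $\bar g^r$ have conditional mean zero, so their second moments add.

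In the refresh, the modified $\tilde g$ has mean squared error at most $K^2=\kappa^2\epsilon^2$ in the first case and at most $\sigma^2$ in the second. By Lemma \ref{moment}, the refresh contributes at most $3d(2\sigma^2+\kappa^2\epsilon^2)/J'\le6\epsilon^2/3000$.

Each difference compares points at distance at most $\nu\delta$. With batch size $j$, it contributes at most $3d(2\sigma^2+L^2\nu^2\delta^2)/j\le7d\nu^2\epsilon^2/j$. There are fewer than $\rho$ differences with $j=\rho J$, and at most one with $j=J$. In total,
\[
\E\norm{\Pi(\bar g^r-\nabla f(x^r))}^2\le20\epsilon^2/3000\le(\epsilon/12)^2. \qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
If $T\ge1$ and $K\ge\epsilon$, then
\begin{align*}
\mathcal Q(P)&\le C\big(dT(1+\sigma^2/\epsilon^2)+dT\kappa+d\kappa^2\big)&&\text{for }P\ge33T,\\
\mathcal Q(P)&\le C\,dT(1+\sigma^2/\epsilon^2)&&\text{for }P\ge d+33T.
\end{align*}
\end{theorem}
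\begin{proof}
All iterates are feasible, so $s^r\in\ker A$. Strong convexity of the subproblem gives
\[
\ip{g^r}{s^r}+h(x^r+s^r)-h(x^r)\le-L\norm{s^r}^2 .
\]
By smoothness of $f$ and convexity of $h$,
\[
\Phi(x^{r+1})-\Phi(x^r)\le-\frac{\alpha_rL}2\norm{s^r}^2+\delta\mathcal E_r
\le-\frac{\delta L}2\big(\norm{s^r}-\delta\big)+\delta\mathcal E_r .
\]
Together with \eqref{nonexp}, this yields
\[
\G(x^r)\le L\norm{s^r}+\mathcal E_r\le L\delta+3\mathcal E_r+\frac2\delta\big(\Phi(x^r)-\Phi(x^{r+1})\big).
\]
Averaging over $r$ and using Lemma \ref{error}, we get $\E\G(\hat x)\le\epsilon/4+\epsilon/2+2\Delta/(\delta R)\le\epsilon$.

The algorithm makes $R\le33T$ constraint calls. Its differences use at most $2RJ+2R\rho J/\nu=O(dT(\nu^2+\kappa))$ value calls. There are at most $1+R/\kappa$ refreshes. Each uses $O(d(\nu^2+\kappa^2))$ value calls, because coordinate differences are taken only when $N=d\kappa^2$. This proves the first bound.

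For the second, project $d$ independent Gaussian vectors, which almost surely gives a basis of $\ker A$. Then run the algorithm in orthonormal coordinates on $x^0+\ker A$. There $N=d$ and $\kappa=1$.
\end{proof}

\section{Lower Bounds}\label{lower}
The hard instances have $h=0$, $X=\R^N$, $b=0$, $x^0=0$ and $A=I-\Pi$. Every constraint call can then be answered by one application of $\Pi$. An iteration of PZO-PDA needs $O(1)$ applications if its proximal matrix is a linear combination of $I$ and $A^TA$. The gap satisfies
\begin{equation}\label{gap}
\G(x)^2=\norm{\Pi\nabla f(x)}^2+L^2\norm{Ax}^2\ge\tfrac12\norm{\Pi\nabla f(\Pi x)}^2 .
\end{equation}
Since $\norm{\nabla f(x)+A^T\lambda}\ge\norm{\Pi\nabla f(x)}$ for all $\lambda$, the lower bounds also apply to finding approximate KKT pairs.

The idea is as follows. To pass stage $t$, the algorithm must locate a feasible direction $u_t$ of length about one. Function values show it only a vector $a_t$ of length about $\ell$ whose projection is $u_t$. Locating $u_t$ then costs about $d\ell^2$ values. Smoothness allows $a_t$ to be replaced by $a_{t+1}$ over a distance of order $\ell$, along which the objective drops by order $\ell$. So there is room for about $T/\ell$ stages, and their total cost is about $dT\ell$.

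\subsection{The Hard Instance}
Fix positive integers $\ell,S,m$, and put $k=\lceil d/2\rceil$ and $n=k\ell^2$. Suppose that
\begin{equation}\label{fit}
Sm\le d-k,\qquad n+d-k\le N.
\end{equation}
Write $x=(y,w,x')$ with $y\in\R^n$ and $w\in\R^{d-k}$. Let $w_1,\dots,w_S\in\R^m$ be disjoint blocks of $w$. Draw a uniform $k$-dimensional subspace $V\subseteq\R^n$, with projector $\Pi_V$, and let
\[
\ker A=V\times\R^{d-k}\times\{0\}.
\]
Independently, for $t=1,\dots,S$, draw $a_t\sim\mathcal N(0,I_n/k)$ and a uniform unit vector $\theta_t\in\R^m$. Set $u_t=\Pi_Va_t$. Call the draw \emph{regular} if $1/2\le\norm{u_t}\le2$ and $\norm{a_t}\le2\ell$ for all $t$. This fails with probability at most $4Se^{-ck}$.

Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For an absolute constant $B$ chosen in Lemma \ref{slope}, let
\begin{gather*}
\Gamma(z)=B\int_{-\infty}^z\chi(\tau-10)\,d\tau,\qquad
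\psi(z)=B\int_{-\infty}^z\chi(\tau)\chi(4-\tau/\ell)\,d\tau,\\
\varphi(z)=\int_{-\infty}^z\chi(\tau+3)\chi(2-\tau)\,d\tau,\qquad \eta(y)=\chi(12-\norm y).
\end{gather*}
Thus $0\le\psi\le4B\ell$ and $\psi'=B$ on $[1,3\ell]$. Also $0\le\varphi\le5$ and $\varphi'=1$ on $[-2,1]$. Define
\begin{align*}
z_t&=\ip{\theta_t}{w_t}-\omega(w_t)/4,& W_t&=\chi(2-z_t/\ell)\prod_{s<t}\chi(z_s/\ell-2),\\
\zeta_t&=\ip{u_t}y-\omega(y)/4,& H_t&=\eta(y/\ell)\ip{a_t}y+\chi(\zeta_t)\varphi(z_t).
\end{align*}
The unscaled objective is
\begin{equation}\label{f0}
f_0(x)=\Gamma(\norm y)+\frac14\sum_{t=1}^S\omega(w_t)-\sum_{t=1}^S\big(\psi(z_t)+W_tH_t\big).
\end{equation}
If $W_t>0$, then $z_t<2\ell$ and $z_s>2\ell$ for all $s<t$. Hence at each point at most one $W_t$ is nonzero, and the others vanish together with all their derivatives. On $\ker A$ we have $\ip{a_t}y=\ip{u_t}y$, so a regular draw gives $|H_t|\le29\ell$ there.

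\begin{lemma}\label{slope}
Let $B$ be a large enough absolute constant and let the draw be regular. Then $\norm{\Pi\nabla f_0(x)}\ge1/8$ at every $x\in\ker A$ with $z_S<3\ell$.
\end{lemma}
\begin{proof}
Let $t$ be the first index with $z_t<3\ell$. Let $\beta$ be the partial derivative of the last sum in \eqref{f0} with respect to $z_t$. The block $w_t$ is unconstrained, and
\[
\nabla_{w_t}f_0=-\beta\nabla z_t+\frac{w_t}{4\omega(w_t)},\qquad \nabla z_t=\theta_t-\frac{w_t}{4\omega(w_t)}.
\]
If $\beta\ge1$, then $-\ip{\nabla_{w_t}f_0}{\theta_t}\ge3\beta/4-1/4\ge1/2$, and we are done. This settles the case $z_t\ge1$, where
\[
\beta\ge B-(\norm{\chi'}_\infty/\ell)\cdot29\ell\ge1 .
\]
Now let $z_t<1$. Then $W_t=1$ and every $W_s$ has zero gradient, so $\beta\ge\chi(\zeta_t)\varphi'(z_t)\ge0$. There are three cases.

\emph{Case 1: $z_t<-2$.} Then $\norm{w_t}\ge1$ and $\ip{\nabla z_t}{w_t}=z_t+1/(4\omega(w_t))<0$. The derivative of $f_0$ along $w_t/\norm{w_t}$ is therefore at least $\norm{w_t}/(4\omega(w_t))>1/8$.

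\emph{Case 2: $z_t\ge-2$ and $\zeta_t\ge1$.} Then $\beta\ge1$.

\emph{Case 3: $\zeta_t<1$.} The restriction of $H_t$ to $y\in V$ has gradient bounded by an absolute constant independent of $B$. If $\norm y\ge11$, the derivative of $f_0$ along $y/\norm y\in V$ is thus at least $B-C\ge1$. If $\norm y<11$, put $\beta'=\chi'(\zeta_t)\varphi(z_t)\ge0$. Then
\[
\Pi_V\nabla_yf_0=-(1+\beta')u_t+\frac{\beta'y}{4\omega(y)}+\nabla_y\Gamma(\norm y).
\]
For $\norm y\le10$ the last term vanishes, and the norm is at least $(1+\beta')/2-\beta'/4\ge1/2$. For $10<\norm y<11$, the last two terms are nonnegative multiples of $y$, so the norm is at least the distance from $u_t$ to the ray through $y$. The inequality $\zeta_t<1$ gives $\ip{u_t}{y/\norm y}\le3/8$. That distance is therefore at least $1/2-3/8=1/8$.
\end{proof}

\begin{lemma}\label{smooth}
There is an absolute constant $C_1\ge5$ such that, for every regular draw and every $x\in\R^N$,
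\[
\norm{\nabla^2f_0(x)}\le C_1,\qquad\norm{\nabla f_0(x)}\le C_1(\ell+\sqrt S),\qquad f_0(0)-\inf_{\ker A}f_0\le C_1S\ell .
\]
\end{lemma}
The proof is in the Appendix.

\subsection{The Cost of One Stage}
If $V$ were known, $k$ linear measurements of $a_t$ would determine $u_t$. The next lemma shows that, with few projections, even a rough estimate takes order $n$ measurements.

\begin{lemma}\label{hidden}
Let $\gamma=1/4000$, $k\ge4000$ and $n\ge4k$. Let $V\subset\R^n$ be a uniform $k$-dimensional subspace, and let $a\sim\mathcal N(0,I_n/k)$ be independent of it. A randomized adaptive procedure applies $\Pi_V$ to at most $\gamma k$ vectors and observes at most $\gamma n$ inner products $\ip ay$, in any order. It then outputs a unit vector $v$. Then
\[
\Pr\big(\ip{\Pi_Va}v>1/4\big)\le Ce^{-ck}.
\]
\end{lemma}
\begin{proof}
Fix the random seed, and append $v$ as a last projection query. The span of the earlier projection queries and their answers is invariant under $\Pi_V$, and the procedure knows $\Pi_V$ on that span. We may therefore replace each query by its normalized component orthogonal to the span, and drop the query if that component is zero. This gives orthonormal queries $s_1,\dots,s_p$ with $p\le\gamma k+1\le2\gamma k$. Let $U_i$ be the span of the first $i$ queries and their answers.

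Condition on $a$ and on the history before the $i$th projection. A rotation of $V$ that fixes $U_{i-1}$ pointwise changes no earlier answer. By induction, almost surely $\dim U_{i-1}=2i-2$, and $V\cap U_{i-1}^\perp$ is a uniform subspace of $U_{i-1}^\perp$ of dimension $k-i+1$. With $r_i=\norm{\Pi_Vs_i}$, we can thus write
\[
v_i:=\Pi_Vs_i/r_i=r_is_i+\sqrt{1-r_i^2}\,g_i .
\]
Here $g_i$ is conditionally uniform on the unit sphere of $(U_{i-1}+\R s_i)^\perp$, a space of dimension at least $n/2$.

The number $r_i^2$ is distributed as the share of the first $k-i+1$ coordinates in the squared norm of a standard Gaussian vector in $\R^{n-2i+2}$. So $r_i^2\le8k/n$ for all $i$, except with probability $Ce^{-ck}$. The $v_i$ are orthonormal, and their span contains $\Pi_Vv$. On this event,
\begin{equation}\label{split}
\ip{\Pi_Va}v^2\le\sum_{i\le p}\ip a{v_i}^2\le\frac{16k}n\sum_{i\le p}\ip a{s_i}^2+2\sum_{i\le p}\ip a{g_i}^2 .
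\end{equation}

To bound the first sum on the right, condition on $V$ instead, and regard each $s_i$ as an additional measurement of $a$. There are then at most $2\gamma n$ measurements, each chosen as a function of the earlier results. After Gram--Schmidt orthogonalization, the results are independent $\mathcal N(0,1/k)$ variables. Hence $k\sum_i\ip a{s_i}^2$ is stochastically dominated by $\chi^2_{\lfloor2\gamma n\rfloor}$. It is at most $4\gamma n$ except with probability $Ce^{-cn}$.

For the second sum, condition on $a$ with $\norm a^2\le4n/k$, which fails with probability at most $2e^{-cn}$. The even moments of a coordinate of a uniform unit vector in $\R^j$ are at most those of $\mathcal N(0,1/j)$. So, for a standard normal $Z$,
\[
\E\big[\exp(k\ip a{g_i}^2/32)\mid a,\text{ history}\big]\le\E e^{Z^2/4}=\sqrt2 .
\]
Iterating gives $\E[\exp(k\sum_i\ip a{g_i}^2/32)\mid a]\le e^{\gamma k}$. By Markov's inequality, $\sum_i\ip a{g_i}^2\le64\gamma$ except with probability $e^{-\gamma k}$.

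Outside these events, the right side of \eqref{split} is at most $64\gamma+128\gamma<1/16$.
\end{proof}

We attach to $f_0$ the oracle
\begin{equation}\label{noise}
\F_0(x,\xi)=f_0(x)+\frac{\sigma_0}{\sqrt d}\big(S\xi_0+\ip{\xi_1}{\Pi x}\big),
\end{equation}
where $\xi_0\in\R$ and $\xi_1\in\R^N$ are independent standard Gaussians. The samples have the same Hessian as $f_0$, and their gradient variance is $\sigma_0^2$. We use $\sigma_0>0$ only when $\ell=1$. In that case $V=\R^n$, so $\Pi$ is not random.

Let $f^{(t)}$ be \eqref{f0} with the last sum restricted to indices at most $t$. We run a given algorithm against a \emph{simulation} that begins in stage $1$ and answers constraint calls correctly. In stage $t$, it treats a value call as follows.
\begin{itemize}
\item If $\zeta_t\le0$ at both points, it replaces $f_0$ in \eqref{noise} by
\begin{equation}\label{sim}
f^{(t-1)}(x)-\ip{a_t}{M_t(x)},\qquad M_t(x)=y\,\eta(y/\ell)\prod_{s<t}\chi(z_s/\ell-2).
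\end{equation}
\item Otherwise it replaces $f_0$ by $f^{(t)}$, and stage $t$ ends with this call.
\end{itemize}
After stage $S$ it uses $f_0$. Two facts follow from the definitions.
\begin{enumerate}
\item[(a)] An answer in stage $t$ is correct if $z_s\le0$ at both points for all $s\ge t$.
\item[(b)] The event that a given call occurs in stage $t$, and its points on that event, do not depend on $\theta_t,\dots,\theta_S$.
\end{enumerate}

\begin{lemma}\label{stage}
Let $k\ge C\log(2n(1+\sigma_0))$ and $q=\lfloor cn(1+\sigma_0^2)\rfloor$. Suppose that either
\begin{enumerate}
\item[(i)] $\ell\ge2$, $\sigma_0=0$, and the algorithm makes at most $k/4000-S$ constraint calls, or
\item[(ii)] $\ell=1$.
\end{enumerate}
Then, for each $t$, the probability that stage $t$ is reached and ends within $q$ value calls is at most $1/40$.
\end{lemma}
\begin{proof}
Modify the simulation so that stage $t$ never ends and always uses \eqref{sim}. This does not change the first call of that stage at which $\zeta_t>0$. Moreover, $\zeta_t>0$ implies $y\ne0$ and $\ip{u_t}{y/\norm y}>1/4$.

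In case (i), fix one of the first $2q$ points of stage $t$. The modified run up to that point is a procedure of the kind in Lemma \ref{hidden}, with $a=a_t$ and output $y/\norm y$ (any unit vector if this is undefined). The vectors $a_s,\theta_s$ with $s<t$ belong to its random seed. It obtains $u_1,\dots,u_{t-1}$ with $t-1$ extra projections, and each evaluation of \eqref{sim} uses one inner product with $a_t$. A union bound over the $2q$ points gives probability at most $2qCe^{-ck}\le1/40$.

Case (ii) is a Gaussian estimation argument, given in the Appendix.
\end{proof}

\subsection{The Main Result}
\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Suppose that
\begin{equation}\label{range}
T\ge C,\qquad K^2\ge L\Delta,\qquad d\ge CT\log\big(2d\kappa(1+\sigma/\epsilon)\big).
\end{equation}
Then
\begin{align}
\mathcal Q(P)&\ge c\,dT(1+\sigma^2/\epsilon^2)&&\text{for every }P,\label{lb1}\\
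\mathcal Q(P)&\ge c\,(dT\kappa+d\kappa^2)&&\text{for }P\le cd.\label{lb2}
\end{align}
Both bounds hold already for $h=0$, $X=\R^N$ and $A$ an orthogonal projector. The second holds even with exact function values.
\end{theorem}
Bound \eqref{lb1} is the counterpart, under A1--A4, of the results of \cite{xy}. The main new statement is \eqref{lb2}.

\begin{proof}
\emph{Scaling.} Put $\epsilon_0=16\epsilon$ and $L_0=L/C_1$, and define
\[
\F(x,\xi)=\frac{\epsilon_0^2}{L_0}\F_0\Big(\frac{L_0x}{\epsilon_0},\xi\Big).
\]
By Lemma \ref{smooth} and $K/\epsilon\ge\sqrt T$, there is an absolute $c_0\in(0,1/2]$ such that every regular draw satisfies A1--A4 whenever
\begin{equation}\label{budget}
\ell\le c_0K/\epsilon,\qquad S\ell\le c_0T,\qquad\sigma_0\le\sigma/\epsilon_0 .
\end{equation}
We evaluate $y$, $z_t$ and $\zeta_t$ in the unscaled variable. The projector $\Pi$ leaves $w$ unchanged. Hence Lemma \ref{slope} and \eqref{gap} give $\G(x)\ge\sqrt2\,\epsilon$ at every $x\in\R^N$ with $z_S\le0$.

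\emph{Adding up the stages.} Let $m=\lceil C'\log(2d\kappa(1+\sigma/\epsilon))\rceil$ with $C'$ large. The constant in \eqref{range} is chosen after $C'$ and $c_0$. Assume that $\ell\le\kappa$, and that \eqref{fit}, \eqref{budget} and one of the cases of Lemma \ref{stage} hold. The condition on $k$ in that lemma follows from \eqref{range}. We claim that an algorithm with $Q\le Sq/2$ value calls fails.

Run it against the simulation, and treat its output as one more call. Consider three events.
\begin{itemize}
\item The draw is not regular. This has probability at most $4Se^{-ck}\le1/20$.
\item Some point queried in some stage $t$ has $z_s>0$ for an $s\ge t$. By (b), this has probability at most $2(Q+1)Se^{-m/32}\le1/20$.
\item All $S$ stages end within the first $Q$ value calls. Then at least half of them last at most $q$ calls. By Lemma \ref{stage} and Markov's inequality, this has probability at most $1/20$.
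\end{itemize}
If none of these occurs, then by (a) the simulated run equals the true run, and its output has $z_S\le0$. So for some fixed regular draw, the true output has $z_S\le0$ with probability at least $0.85$. On that instance, $\E\G(\hat x)\ge0.85\sqrt2\,\epsilon>\epsilon$. This proves the claim.

\emph{Choice of parameters.} In the next two choices, $Sm\le d-k$ follows from $S\le T$ and \eqref{range}.

For \eqref{lb1}, take $\ell=1$, $S=\lfloor c_0T\rfloor$ and $\sigma_0=\sigma/\epsilon_0$. Then $n+d-k=d\le N$, and $Sq\ge c\,dT(1+\sigma^2/\epsilon^2)$. With $\sigma_0=0$, the same choice proves \eqref{lb2} when $\kappa<2/c_0$.

Now let $\kappa\ge2/c_0$, and take $\ell=\lfloor c_0\kappa\rfloor\ge2$ and $\sigma_0=0$. Since $d\kappa^2\le N$, both $n$ and $d$ are at most $N/2$. If $\kappa\le T$, take $S=\lfloor c_0T/\ell\rfloor\ge1$. For $P\le cd$, case (i) of Lemma \ref{stage} applies, and
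\[
Sq\ge c\,(T/\ell)\,d\ell^2\ge c\,dT\kappa .
\]
This gives \eqref{lb2}, because $T\kappa\ge\kappa^2$.

\emph{The case $\kappa>T$.} Here one stage suffices. Keep $\ell$, $V$ and the scaling, and replace \eqref{f0} by
\[
f_0(x)=3\omega(y)-\ip{a_1}y .
\]
For a regular draw, its Hessian has norm at most $3$, its gradient has norm at most $5\ell$, and its gap on $\ker A$ is at most $3$. Thus A1--A4 hold.

If $\G(\hat x)<\sqrt2\,\epsilon$, then \eqref{gap} gives $\norm{3\Pi_Vy/\omega(y)-u_1}<1/8$. It follows that $\Pi_Vy\ne0$ and that $v=\Pi_Vy/\norm{\Pi_Vy}$ satisfies $\ip{u_1}v>1/4$. One more projection computes $v$. By Lemma \ref{hidden}, this has probability at most $1/20$ when $P\le cd$ and $Q\le n/8000$. As before, some regular draw then has $\E\G(\hat x)>\epsilon$. Hence $\mathcal Q(P)\ge c\,d\kappa^2$, which gives \eqref{lb2}.
\end{proof}

Theorems \ref{upper} and \ref{main} combine as follows.

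\begin{corollary}
Under \eqref{range},
\[
\mathcal Q(P)=
\begin{cases}
\Theta\big(dT(1+\sigma^2/\epsilon^2)+dT\kappa+d\kappa^2\big),&33T\le P\le cd,\\
\Theta\big(dT(1+\sigma^2/\epsilon^2)\big),&P\ge2d.
\end{cases}
\]
If moreover $\sigma=0$ and $\kappa\le T$, the first line equals
\[
\Theta\Big(\min\Big\{\frac{\sqrt{Nd}\,L\Delta}{\epsilon^2},\ \frac{dKL\Delta}{\epsilon^3}\Big\}\Big),
\]
and the second equals $\Theta(dL\Delta/\epsilon^2)$.
\end{corollary}

Thus raising the number of constraint calls from $33T$ to $cd$ saves at most a constant factor in function values. For exact values and $\kappa\le T$, raising it further to $2d$ saves a factor of order $\kappa$. When $\sigma^2/\epsilon^2\ge\kappa+\kappa^2/T$, the noise term dominates, and $O(T)$ constraint calls already give the optimal number of values.

We note the limits of these results. The upper bounds count an exact proximal step as one call, and they return a primal point without a multiplier. For $h=0$, $X=\R^N$ and $A^TA$ a projector, such a step costs two products with $A$ or $A^T$. In general it costs more. The lower bound \eqref{lb2} does not apply when the null space is known in advance, as it is for consensus constraints. We have not determined $\mathcal Q(P)$ for $cd<P<2d$, or outside the range \eqref{range}.

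\appendix
\subsection{Proof of Lemma \ref{smooth}}
We have $\norm{\nabla\omega}\le1$ and $\norm{\nabla^2\omega}\le1/\omega$. So $z_t$ and $\zeta_t$ have bounded first and second derivatives. The terms $\Gamma(\norm y)$ and $\omega(w_t)/4-\psi(z_t)$ depend on disjoint blocks. Their sum has gradient norm at most $C\sqrt S$ and Hessian norm at most $C$.

The first term of $H_t$ is $\ell^2\eta(y/\ell)\ip{a_t/\ell}{y/\ell}$, where $\eta$ is smooth with compact support and $\norm{a_t/\ell}\le2$. Therefore
\begin{equation}\label{Hb}
|H_t|\le C\ell^2,\qquad\norm{\nabla H_t}\le C\ell,\qquad\norm{\nabla^2H_t}\le C .
\end{equation}

Write $W_t=\prod_{s\le t}b_s(w_s)$, with factors in $[0,1]$. A factor has nonzero derivatives only where $z_s\ge\ell$, and there $\norm{\nabla^2z_s}\le1/\ell$. Hence $\norm{\nabla^2b_s}\le C/\ell^2$. Since $1-b_s$ is nonnegative and has this Hessian bound, $\norm{\nabla b_s}^2\le C(1-b_s)/\ell^2$. It follows that
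\[
\norm{\nabla W_t}^2\le\frac C{\ell^2}\sum_s(1-b_s)\prod_{j\ne s}b_j\le\frac C{\ell^2}.
\]
The last step holds because the sum is the probability of exactly one failure among independent trials with success probabilities $b_s$. In the same way, the off-diagonal blocks of $\nabla^2W_t$ have total squared Frobenius norm at most $C/\ell^4$ times the probability of exactly two failures. Each diagonal block has norm at most $C/\ell^2$. Thus $\norm{\nabla^2W_t}\le C/\ell^2$.

With \eqref{Hb}, the product rule gives $\norm{\nabla(W_tH_t)}\le C\ell$ and $\norm{\nabla^2(W_tH_t)}\le C$. At most one $t$ contributes at any point, which proves both derivative bounds. Finally, $f_0(0)=S/4$, and $f_0\ge S/4-4BS\ell-29\ell$ on $\ker A$. \qed

\subsection{Proof of Lemma \ref{stage}, Case (ii)}
Here $n=k$, $a_t=u_t$, and constraint calls carry no information. Condition on the seed, on the vectors of the earlier stages, and on the history before stage $t$. Then $u_t\sim\mathcal N(0,I/k)$, and the map $M=M_t$ is known.

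The map $M$ depends only on $\Pi x$. It is bounded by $12$, and it is $C$-Lipschitz by the product estimate above. It also satisfies $\norm{DM(x)x}\le CS$. Indeed, $y\eta(y)$ has compact support, and $|\ip{\nabla z_s}{w_s}|\le4$ wherever $\chi'(z_s-2)\ne0$. Consequently, for $|\tau|\le1$,
\[
\norm{\tau M(x)-M(\tau x)}\le CS(1-\tau).
\]
For $\tau\le1/2$ this follows from boundedness, and for $\tau>1/2$ by integrating along the ray. Hence
\begin{equation}\label{snr}
\norm{\tau M(x)-M(x')}^2\le C\big(S^2(1-\tau)^2+\norm{\Pi(\tau x-x')}^2\big).
\end{equation}

Up to scaling and exchanging the two points, every linear combination of the two answers of a call has coefficients $(\tau,-1)$ with $|\tau|\le1$. By \eqref{noise}, its noise variance is $\sigma_0^2/d$ times the bracket in \eqref{snr}. Subtract the known terms from the two answers, and rotate them so that their noises are independent. A call then amounts to two observations of the form $\ip{u_t}g+\mathcal N(0,s^2)$, with known $g$ and $s$ satisfying $\sigma_0^2\norm g^2\le Ck\,s^2$.

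The posterior of $u_t$ therefore stays Gaussian, with some mean $\bar u$ and covariance $\Sigma\preceq I/k$. One observation lowers $\operatorname{tr}\Sigma$ by
\[
\frac{\norm{\Sigma g}^2}{g^T\Sigma g+s^2}\le\frac1k\cdot\frac{g^T\Sigma g}{g^T\Sigma g+s^2}\le\frac C{k(1+\sigma_0^2)},
\]
where $0/0$ is read as $0$. The posterior mean is a martingale, and $\E\norm{\bar u}^2$ equals the expected total decrease of the trace. By Doob's inequality, $\norm{\bar u}$ exceeds $1/8$ during the first $q$ calls with probability at most $Cq/(k(1+\sigma_0^2))$. This is at most $1/80$ when the constant in $q$ is small enough.

Given the past, each queried point with $y\ne0$ satisfies $\ip{u_t-\bar u}{y/\norm y}>1/8$ with probability at most $e^{-k/128}$. Since $2qe^{-k/128}\le1/80$, the probability that $\ip{u_t}{y/\norm y}>1/4$ at one of the first $2q$ points is at most $1/40$. \qed

\end{document}
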